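\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\epsilon\varepsilon
\let\phi\varphi
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\T{\mathbb T}
\def\Z{\mathbb Z}
\def\cX{\mathcal X}
\def\cA{\mathcal A}
\def\cW{\mathcal W}
\def\dist{\operatorname{dist}}
\def\Cov{\operatorname{Cov}}
\def\Var{\operatorname{Var}}

\title{Almost sure equipartition on trees:\\ a criterion and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an ergodic random field on a regular tree, the information per vertex in a large ball concentrates around the entropy rate. Ye and Berger proved this in probability, and left open whether it holds almost surely, as it does for time series. This paper shows that it need not, on any regular tree of degree at least 3 and over any finite alphabet with at least two letters. Almost sure convergence does hold if the $k$-order entropies approach their limit as fast as $(\log k)^{-a}$ with $a>1$, and the threshold 1 cannot be lowered. It also holds for all factors of i.i.d.\ fields. The proofs read the field as a stationary time series along a random walk down the tree.
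\end{abstract}

\section{Introduction}
How many bits does it take to describe a large piece of a network? For a stationary ergodic time series, the Shannon--McMillan--Breiman theorem gives the answer. With probability 1, the first $n$ symbols have probability $e^{-hn+o(n)}$, where $h$ is the entropy rate. The words ``with probability 1'' matter to anyone who has one growing sample and no way to repeat the experiment. They mean that, from some point on, {\em no code does noticeably better than the entropy rate on this particular sample}.

The simplest network that is really unlike a line is the regular tree. A fixed fraction of every ball lies on its boundary, so the usual covering proofs do not apply. \citet{BY90} showed that invariant random fields on the tree nevertheless have an entropy rate. \citet{YB96,YB98} proved that, for ergodic fields, equipartition along balls holds in probability. The almost sure version, which the later literature attributes to them as a conjecture, has to the best of our knowledge remained open.

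Here the question is answered in the negative. We construct an ergodic field, invariant under all automorphisms of the tree, whose entropy rate is nearly maximal. Yet almost surely, for infinitely many $n$, the ball of radius $n$ can be described at a much smaller rate. For large alphabets the ratio of the two rates is arbitrarily small. We also locate where the failure begins. Let $h_k$ be the $k$-order entropy, defined in Section~\ref{s:crit}, and let $h$ be its limit. Almost sure equipartition holds whenever $\sum_k(h_k-h)/k<\infty$, whereas the counterexample has $h_k-h=O(\log\log k/\log k)$.

The approach comes from the work of \citet{R17} on hypothesis testing. There, a stationary random graph \citep{BC12} is turned into a stationary time series by inspecting neighbourhoods along a random walk. For trees a {\em walk down} is used, and $k$-order entropies are defined along it. Positive and negative results are then brought over from time series. A ball is exponentially larger than any one path through it, so this may seem to be of no use for our question. However, the information in a ball turns out to be, exactly, an average over walks down of a sum collected along the walk. The question then becomes one about a time series and a moving target: can the target visit every state, and still be unlikely ever to meet the process?

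\medskip
\noindent{\bf Related work: equipartition on trees.}
Almost sure equipartition along balls is known for tree-indexed Markov chains of various kinds; see \citep{YL02,Y03,YY07}. The closest general results we know are those of \citet{PZ24}. They prove almost sure equipartition for all ergodic fields along subsets of horospheres, and along spheres of even radius under a quantitative mixing condition; see also \citep{NP21}. Our example shows that the result for spheres does not extend to all ergodic fields.

Several tools are borrowed. Proposition~\ref{p:erg} is a form of the ergodic theorem of \citet{NS94} and \citet{B02}, proved by averaging over horospheres as in \citep{BN13}. The splitting of entropy into vertex and edge terms is familiar from the $f$-invariant \citep{Bo10}. Building a distribution by coupling conditional laws on larger and larger sets is the idea behind vines \citep{BeC02}. Starting each stage of a construction after the earlier ones have mixed is standard in impossibility proofs for time series, such as \citep{R10}.

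\section{Setup: Invariant fields on a tree}\label{s:su}
Fix $d\ge2$. Let $\T$ be the tree in which every vertex has $d+1$ neighbours, with a root $o$, and put $|v|:=\dist(o,v)$. Write $B_k(u)$ and $S_k(u)$ for the ball and the sphere of radius $k$ around $u$; the centre is omitted when it is $o$. Thus $|S_n|=(d+1)d^{n-1}$ for $n\ge1$, and $|B_{n-j}|\le d^{-j}|B_n|$. Removing an edge leaves two components, called the {\em sides} of that edge.

A {\em field} is a random element $X$ of $\cX^\T$, where the alphabet $\cX$ has $q\ge2$ letters. Its law is denoted $\mu$, and its restriction to $U\subset\T$ is denoted $X_U$. Let $G$ be the group of automorphisms of $\T$ that preserve the parity of $|v|$. The field is {\em invariant} if $G$ preserves $\mu$, and {\em fully invariant} if all automorphisms do. An invariant field is {\em ergodic} if every $G$-invariant event has probability 0 or 1. On a tree, ergodicity implies mixing \citep{LM92}; see also \citep{P92}.

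\begin{proposition}[Mixing]\label{p:mix}
If $X$ is ergodic and $f\in L^2(\mu)$, then $\Cov(f(X),f(\gamma X))\to0$ as $|\gamma o|\to\infty$, $\gamma\in G$.
\end{proposition}

Logarithms are natural, $H$ is entropy, and $I(\cdot\,;\cdot)$ is mutual information. Unless stated otherwise, $C$ stands for constants that depend only on $d$ and $q$. For disjoint finite sets $U,V$, define the {\em information}
$$
\iota(U):=-\log\mu(X_U),\qquad \iota(U|V):=-\log\mu(X_U|X_V),
$$
where the probabilities are those of the observed configurations. For any conditional sub-probability $Q$, the ratio $Q(X_U|X_V)/\mu(X_U|X_V)$ has mean at most 1. This gives the standard bound (cf.\ \citealp{AC88})
\begin{equation}\label{eq:code}
\Prob\big(\iota(U|V)>-\log Q(X_U|X_V)+t\big)\le e^{-t},\qquad t\ge0 .
\end{equation}

\begin{definition}[equipartition]
A field has {\em equipartition}, almost surely or in $L^1$, if
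$$
\frac{\iota(B_n)-H(X_{B_n})}{|B_n|}\to0
$$
in the corresponding sense.
\end{definition}

For fully invariant fields $H(X_{B_n})/|B_n|$ converges. For invariant ones, its limits along even and odd $n$ may differ, which is why the definition is centred.

\section{Walking down, averaging}
A {\em walk down} is a path $\xi_0=o,\xi_1,\xi_2,\dots$ that moves at each step to a uniformly chosen child, independently of the field. For $v\ne o$, let $e_v$ be the directed edge from the parent of $v$ to $v$. For a function $F$ of directed edges, put
$$
PF(v,u):=\frac1d\sum_{w\sim u,\,w\ne v}F(u,w),\qquad
A_iF:=\frac1{|S_i|}\sum_{v\in S_i}F(e_v),\quad i\ge1 .
$$
So $P$ is the transition operator of the walk, $A_iF$ is the mean of $F$ on its $i$th step, and $A_iP=A_{i+1}$.

An {\em edge function} is a measurable function $F(x,e)$ of a configuration and a directed edge such that $F(\gamma x,\gamma e)=F(x,e)$ for $\gamma\in G$. We always evaluate it at $x=X$. If $X$ is invariant, the law of $F(e)$ depends only on the parity of the endpoint of $e$. Let $\|F\|_p$ be the larger of the two $L^p$ norms, and $\bar\E F$ the average of the two means. Then $\|PF\|_p\le\|F\|_p$ and $\bar\E PF=\bar\E F$.

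\begin{proposition}[Ergodic theorem]\label{p:erg}
Let $X$ be ergodic, let $1<p\le2$, and let $F$ be an edge function with $\|F\|_p<\infty$. Then
$$
\E\sup_i|A_iF|\le \frac{Cp}{p-1}\|F\|_p .
$$
If $\|F\|_2<\infty$, then $A_iF-\E A_iF\to0$ almost surely and in $L^2$.
\end{proposition}
\begin{proof}
Since $A_{2n+1}=A_{2n}P$, and the term $A_1F$ is harmless, it suffices to consider even $i$.

Fix a ray $\xi$ from $o$. Let $G_n$ be the compact group of automorphisms that fix $\xi_n,\xi_{n+1},\dots$. These groups increase with $n$. The orbit $O_n$ of the directed edge $(\xi_1,o)$ under $G_n$ has $d^n$ elements. The average $M_n$ of $F$ over $O_n$ is the Haar average of $M_0$ over $G_n$, that is, the conditional expectation of $M_0$ given the $G_n$-invariant events. Hence $(M_n)$ is a reverse martingale. It converges almost surely, and by Doob's inequality $\E\sup_n|M_n|\le\frac p{p-1}\|F\|_p$.

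Each edge in $O_n\setminus O_{n-1}$ is of the form $e_v$ with $|v|=2n$. If $\xi$ is a walk down, then by symmetry a uniform element of $O_n\setminus O_{n-1}$ is uniform among all such edges. Therefore
$$
A_{2n}F=\E_\xi\,\frac{dM_n-M_{n-1}}{d-1},
$$
where $\E_\xi$ averages over the walk only. This gives the inequality. By Fubini's theorem and dominated convergence, it also shows that $A_{2n}F$ converges almost surely.

Finally, the proportion of pairs in $S_i$ that are within any fixed distance of each other tends to 0. So $\Var A_iF\to0$ by Proposition~\ref{p:mix}, which identifies the limit.
\end{proof}

\section{Equipartition: entropies and a criterion}\label{s:crit}
For neighbours $u,v$, define the {\em edge ball} and the {\em sector}
\begin{align*}
E_k(u,v)&:=B_k(u)\cup B_k(v), &&k\ge0,\\
\Gamma_k(u,v)&:=S_k(u)\cap S_{k-1}(v), &&k\ge1 .
\end{align*}
The sphere $S_k(u)$ consists of $d+1$ sectors of $d^{k-1}$ vertices each. For $k\ge1$ we have
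\begin{equation}\label{eq:geo}
\begin{gathered}
B_k(u)\cap B_k(v)=E_{k-1}(u,v)=B_{k-1}(u)\sqcup\Gamma_k(u,v),\\
B_k(u)\setminus E_{k-1}(u,v)=\Gamma_{k+1}(v,u)=\bigsqcup_{w\sim u,\,w\ne v}\Gamma_k(u,w).
\end{gathered}
\end{equation}
For any field, invariant or not, put
\begin{align*}
J_k(u,v)&:=\iota\big(\Gamma_k(u,v)\,\big|\,B_{k-1}(u)\big),\\
a_k(u)&:=\sum_{w\sim u}J_k(u,w)-\iota\big(S_k(u)\,\big|\,B_{k-1}(u)\big),\\
b_k(v,u)&:=\iota\big(\Gamma_{k+1}(v,u)\,\big|\,E_{k-1}(u,v)\big)-J_{k+1}(v,u).
\end{align*}
The term $a_k(u)$ vanishes if the sectors of $S_k(u)$ are conditionally independent given $X_{B_{k-1}(u)}$. The term $b_k(v,u)$ vanishes if $X_{B_k(u)}$ and $X_{B_k(v)}$ are conditionally independent given their common part. Normalize by setting
$$
g_k:=d^{1-k}J_k,\qquad \phi_k(v,u):=d^{-k}\big(a_k(u)+b_k(v,u)\big).
$$

\begin{proposition}[Information along the walk down]\label{p:id}
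For any field, $g_{k+1}=Pg_k-\phi_k$, and
\begin{equation}\label{eq:main}
\frac{\iota(S_n|B_{n-1})}{|S_n|}
=A_1g_n-\frac{a_n(o)}{|S_n|}
=A_ng_1-\sum_{k=1}^{n-1}A_{n-k}\phi_k-\frac{a_n(o)}{|S_n|}.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:geo} and the chain rule,
\begin{align*}
\iota\big(\Gamma_{k+1}(v,u)|E_{k-1}(u,v)\big)
&=\iota\big(S_k(u)|B_{k-1}(u)\big)-J_k(u,v)\\
&=\sum_{w\sim u,\,w\ne v}J_k(u,w)-a_k(u).
\end{align*}
Subtract $b_k(v,u)$ and divide by $d^k$ to get the recursion. The first equality in \eqref{eq:main} is the definition of $a_n(o)$. The second follows by iterating the recursion.
\end{proof}

For an invariant field, $g_k$ and $\phi_k$ are edge functions. Define the {\em $k$-order entropy} $h_k:=\bar\E g_k\in[0,\log q]$. It is the entropy per vertex of a sector given the ball inside it. Unlike the walk-down entropy of \citet{R17}, it conditions on a whole neighbourhood and not only on the path. The means of $a_k$ and $b_k$ are relative entropies, so
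$$
\delta_k:=h_k-h_{k+1}=\bar\E\phi_k\ge0,\qquad \sum_k\delta_k\le\log q .
$$
Put $h:=\lim_kh_k$.

\begin{proposition}\label{p:size}
For an invariant field, $\|g_1\|_2<\infty$ and $\E|a_k(o)|\le 2d^k\delta_k+C$. Moreover, $\phi_k=f_k+r_k$ for edge functions satisfying
$$
0\le f_k\le4\log q,\qquad \|f_k\|_1\le2\delta_k+Cd^{-k},\qquad\|r_k\|_2\le Cd^{-k}.
$$
\end{proposition}
\begin{proof}
By \eqref{eq:code}, each of $a_k$ and $b_k$ is less than $-t$ with probability at most $e^{-t}$. Both have nonnegative means, and $\E a_k(o)\le2d^k\delta_k$. The bound on $\E|a_k(o)|$ follows.

With $Q$ uniform, \eqref{eq:code} shows that $(\iota(U|V)-|U|\log q)^+$ has $L^2$ norm at most $\sqrt2$. In particular, $\|g_1\|_2<\infty$. Also,
$$
a_k(u)\le\sum_{w\sim u}J_k(u,w),\qquad b_k(v,u)\le\iota\big(\Gamma_{k+1}(v,u)|E_{k-1}(u,v)\big),
$$
and the sets being described have at most $2d^k$ vertices in total in each case. So truncating $a_k$ and $b_k$ to the interval $[0,2d^k\log q]$ changes them by at most $C$ in $L^2$. Let $f_k$ be $d^{-k}$ times the sum of the two truncations.
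\end{proof}

It follows that $\sum_n\E|a_n(o)|/|S_n|<\infty$. So the last term of \eqref{eq:main} tends to 0, almost surely and in $L^1$. For a fully invariant field $\E A_1g_n=h_n$, and we obtain
\begin{equation}\label{eq:rate}
\lim_n\frac{H(X_{S_n}|X_{B_{n-1}})}{|S_n|}=\lim_n\frac{H(X_{B_n})}{|B_n|}=h .
\end{equation}

Say that an invariant field has {\em exponentially decaying correlations} if there are $c<\infty$ and $\lambda<1$ such that
$$
|\Cov(\psi(X,z),\psi(X,z'))|\le c\,\lambda^{\dist(z,z')}\Var\psi(X,o)
$$
for all even vertices $z,z'$ and all square-integrable $\psi$ with $\psi(\gamma x,\gamma z)=\psi(x,z)$, $\gamma\in G$.

\begin{theorem}[Criterion for almost sure equipartition]\label{t:pos}
Every ergodic field has equipartition in $L^1$. It has equipartition almost surely under either of the following conditions:
\begin{itemize}
\item[(a)] $\sum_k(h_k-h)/k<\infty$;
\item[(b)] the field has exponentially decaying correlations.
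\end{itemize}
\end{theorem}
The first sentence is essentially the theorem of Ye and Berger. It is included because it comes at no extra cost.
\begin{proof}
We have $\iota(B_n)=\iota(B_0)+\sum_{m=1}^n\iota(S_m|B_{m-1})$. So it is enough to show that \eqref{eq:main}, less its mean, tends to 0. Its last term has been dealt with, and Proposition~\ref{p:erg} applies to $A_ng_1$. What remains is
$$
\Sigma_n:=\sum_{k<n}\big(A_{n-k}\phi_k-\E A_{n-k}\phi_k\big).
$$
For fixed $k$, the summand tends to 0 almost surely and in $L^1$. Since $\sum_k\|\phi_k\|_1<\infty$, we get $\Sigma_n\to0$ in $L^1$.

Assume (a), which is equivalent to $\sum_k\delta_k\log k<\infty$. Let $\ell:=2+\log k$ and $p:=\ell/(\ell-1)$. Since $f_k$ is bounded and $k^{3/\ell}\le e^3$,
$$
\|f_k\|_p\le C\big(\|f_k\|_1+k^{-3}\big)^{1-1/\ell}\le C\big(\delta_k+k^{-3}\big).
$$
Apply Proposition~\ref{p:erg} to $f_k$ with this $p$, and to $r_k$ with $p=2$. This gives
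$$
\E\sup_i|A_i\phi_k|\le C(2+\log k)(\delta_k+k^{-3}),
$$
which is summable. Almost surely, then, the summands of $\Sigma_n$ are dominated by a summable sequence that does not depend on $n$. Hence $\Sigma_n\to0$ almost surely.

Assume (b). Take an edge function $F$ with $\|F\|_2<\infty$, and let $\psi(z)$ be $A_iF$ computed with the even vertex $z$ as the root. Fix $v\in S_i$, with parent $u$. The stabilizer of $o$ is transitive on $S_i$. The stabilizer of $e_v$ is transitive on $\Gamma:=\Gamma_i(v,u)$, which contains $o$. Therefore
$$
\Var\psi(o)=\Cov\big(F(e_v),\psi(o)\big)=\Cov\Big(F(e_v),\frac1{|\Gamma|}\sum_{z\in\Gamma}\psi(z)\Big).
$$
The proportion of pairs in $\Gamma$ at distance at most $i$ does not exceed $d^{1-i/2}$. So the last average has variance at most $\rho_i^2\Var\psi(o)$, where $\rho_i^2:=d^{1-i/2}+c\lambda^i$. By the Cauchy--Schwarz inequality, $(\Var A_iF)^{1/2}\le\rho_i\|F\|_2$. Thus
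$$
\|\Sigma_n\|_2\le\sum_{k<n}\rho_{n-k}\|\phi_k\|_2 .
$$
The sequence $(\rho_i)$ is summable, and $\|\phi_k\|_2^2\le C(\delta_k+d^{-k})$ by Proposition~\ref{p:size}. By Young's inequality $\sum_n\E\Sigma_n^2<\infty$, so $\Sigma_n\to0$ almost surely.
\end{proof}

\section{Some examples of fields with equipartition}
Condition (a) is rather weak, and can often be checked as follows.

\begin{proposition}\label{p:cut}
If the restrictions of an invariant field to the two sides of an edge have mutual information at most $c$, then $h_k-h\le3c\,d^{1-k}$.
\end{proposition}
\begin{proof}
If $U,U'$ lie on one side of an edge and $V,V'$ on the other, then
$$
I(X_U;X_V|X_{U'},X_{V'})\le I(X_{U\cup U'};X_{V\cup V'})\le c .
$$
The mean of $b_k$ is one conditional mutual information of this form. Adding the sectors one at a time shows that the mean of $a_k$ is a sum of $d$ of them. So $\delta_k\le(d+1)c\,d^{-k}$, and it remains to sum.
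\end{proof}

A {\em hidden Markov field} is a letter-by-letter function of an invariant finite-state Markov chain indexed by $\T$. A {\em factor of i.i.d.}\ is the image of i.i.d.\ vertex labels under a measurable map that commutes with all automorphisms.

\begin{corollary}
Ergodic hidden Markov fields and finite-valued factors of i.i.d.\ have equipartition almost surely.
\end{corollary}
\begin{proof}
For the former, Proposition~\ref{p:cut} applies with $c$ the logarithm of the number of states, so (a) holds.

The latter are ergodic. \citet{BSV15} show that a real-valued factor of i.i.d.\ with finite variance has correlation at most $(k+1)d^{-k/2}$, in absolute value, at distance $k$. If $\psi$ is as in the definition of decaying correlations, then $\psi(\cdot,o)$ is invariant under the stabilizer of $o$, and so defines such a factor. Hence (b) holds.
\end{proof}

\section{A moving target for a time series}\label{s:ts}
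Formula \eqref{eq:main} suggests how equipartition might fail. Suppose that dependence is created only for certain pairs $(u,k)$ of a centre and a radius. It affects the entropy rate only if a walk down meets such a pair in the form $(\xi_i,n-i)$. It affects the particular ball $B_n$ as soon as $(o,n)$ is such a pair. So we want every vertex to have radii of its own, arranged so that the walk rarely meets them. The next statement provides this.

By a {\em bit with flip probability $\theta$} we mean the stationary symmetric Markov chain on $\{0,1\}$ that changes its state with probability $\theta$ at each step.

\begin{proposition}[Moving target]\label{p:ts}
For every even $K\ge8$ there exist a time series $(Y_j)_{j\in\Z}$, made of $K$ independent bits with flip probabilities in $(0,K^{-3}]$, and a function $t$ from $\{0,1\}^K$ to the even integers in $[0,2K^{6K}]$, such that
$$
\Prob\big(t(Y_j)=j\text{ for some }j\big)\le5/K .
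$$
\end{proposition}
\begin{proof}
Put $L:=K^3$. Give the $k$th bit $Y^k$ the flip probability $\theta_k:=L^{1-2k}$. Let
$$
s_k:=L^{2k},\qquad t_k(y):=\sum_{i\le k}y^is_i,\qquad m_k:=\max t_k\le2L^{2k},
$$
and take $t:=t_K$. Let $p_k$ be the probability that $t_k(Y_j)=j$ for some $j$, so that $p_0=1$. For $k\ge1$ this event is the union of the two events
$$
U_\beta:=\big\{\exists j\in[0,m_{k-1}]:\ Y^k_{j+\beta s_k}=\beta,\ \ t_{k-1}(Y_{j+\beta s_k})=j\big\},\qquad\beta\in\{0,1\}.
$$
They have the same probability $u$. The bit $Y^k$ is independent of the earlier ones, and it changes within a window of length $m_{k-1}$ with probability at most $\theta_km_{k-1}\le2/L$. Hence
$$
p_{k-1}/2\le u\le p_{k-1}/2+2/L .
$$
Think of the $i$th bit as being redrawn uniformly with probability $2\theta_i$ at each step. The two windows are at least $s_k/2$ apart. So each of the first $k$ bits is redrawn between them, except with probability at most $e^{-\theta_is_k}\le e^{-L}$. It follows that $\Prob(U_0\cap U_1)\ge u^2-Ke^{-L}$, and
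$$
p_k\le p_{k-1}-p_{k-1}^2/4+5/L .
$$
Up to the error term, this is the recursion for the survival probability of a critical branching process. The map $x\mapsto x-x^2/4$ is increasing and 1-Lipschitz on $[0,2]$, and it sends $4/(k+3)$ to at most $4/(k+4)$. By induction $p_k\le4/(k+4)+5k/L$, whence $p_K\le5/K$.
\end{proof}

\section{A field without equipartition}\label{s:ce}
Label the $d^j$ leaves of the rooted $d$-ary tree of depth $j$ by letters of $\cX$. The {\em shape} of a labelling is its orbit under the automorphisms of this rooted tree. Let $N_j$ be the largest number of labellings that share a shape, and put $\kappa_0:=\log(d!)/(d-1)$. Since $N_{j+1}\le d!\,N_j^d$, the sequence $d^{-j}(\log N_j+\kappa_0)$ does not increase. So the limit
$$
\kappa:=\lim_jd^{-j}\log N_j
$$
exists and is at most every term of that sequence. Taking $j=0$ gives $\kappa\le\kappa_0$, whatever the alphabet. Labellings of the same shape have the same letter counts, so $N_j=o(q^{d^j})$. Taking $j$ large therefore gives $\kappa<\log q$.

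\begin{theorem}[Failure of almost sure equipartition]\label{t:neg}
For all $d\ge2$, $q\ge2$ and $\epsilon>0$ there is a fully invariant ergodic field such that:
\begin{itemize}
\item[(i)] $h\ge\log q-\epsilon$;
\item[(ii)] $\liminf_{n}\iota(B_{2n})/|B_{2n}|\le\kappa+\epsilon$ almost surely;
\item[(iii)] $h_k-h=O(\log\log k/\log k)$.
\end{itemize}
In particular, if $2\epsilon<\log q-\kappa$, then $\iota(B_n)/|B_n|$ diverges almost surely, even along even $n$.
\end{theorem}

The last sentence follows from (i) and (ii). Indeed, by Theorem~\ref{t:pos} and \eqref{eq:rate}, the ratio tends to $h$ almost surely along some subsequence of even radii. We first describe the field and then verify its properties.

\medskip
\noindent{\bf The hidden bits.}
Fix an integer $R\ge1$ with $2d^{-R}\log q\le\epsilon/2$. From now on, constants $C$ may also depend on $R$. The construction has stages $r=1,2,\dots$, governed by even integers $K_r$ with
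$$
K_1\ge8,\qquad K_1>4R,\qquad K_{r+1}\ge8T_r,\quad\text{where }T_r:=K_r+2K_r^{6K_r}.
$$
Further lower bounds on $K_{r+1}$, depending only on the earlier stages, are imposed below.

For each stage take the $K_r$ bits and the function $t^{(r)}$ of Proposition~\ref{p:ts}. Spread each bit over the tree: draw it uniformly at $o$, and flip it across each edge independently with its flip probability. Do this independently for all bits of all stages. The resulting family $Y=(Y(u))_{u\in\T}$ has a law invariant under all automorphisms. Along a walk down, the bits of stage $r$ form the time series of Proposition~\ref{p:ts}.

Put $\tau_r(u):=K_r+t^{(r)}(Y(u))$, where $t^{(r)}$ reads the bits of stage $r$. Call the pair $(u,k)$ {\em active at stage $r$} if
$$
\tau_r(u)-2R\le k\le\tau_r(u),
$$
and {\em active} if it is so at some stage. A pair active at stage $r$ has $K_r/2<k\le T_r$.

\medskip
\noindent{\bf The field given the bits.}
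A sector $\Gamma_k(u,w)$ is the set of leaves of a $d$-ary tree of depth $k-1$ rooted at $w$, so a configuration on it has a shape. For each depth, fix a total order on the shapes. Given laws on the $d+1$ sectors of a sphere, define their {\em monotone coupling} as follows. Draw a single uniform variable on $[0,1]$, and let the shape of each sector be the corresponding quantile of the law of its shape. Then draw the configurations independently, each from its own law conditioned on its shape. Under this coupling the vector of shapes lies on a {\em chain}, that is, in a set that is totally ordered by the coordinatewise order. The chain is determined by the given laws.

Given $Y=y$, define laws on all balls and edge balls, in the order $B_0,E_0,B_1,E_1,\dots$.
\begin{itemize}
\item On $B_0(u)$ and $E_0(u,v)$ the law is uniform.
\item On $B_k(u)$, $k\ge1$, first draw the configuration $x$ on $B_{k-1}(u)$. By \eqref{eq:geo}, for each $w\sim u$ the law on $E_{k-1}(u,w)$ gives a conditional law on $\Gamma_k(u,w)$ given $x$. If $(u,k)$ is not active, couple these $d+1$ laws independently. If it is active, couple them independently with probability $1/k$ and monotonically otherwise.
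\item On $E_k(u,v)$, $k\ge1$, join the laws on $B_k(u)$ and $B_k(v)$ so that they are conditionally independent given their common part $E_{k-1}(u,v)$.
\end{itemize}
Couplings preserve marginals. So the law on $B_k(u)$ extends those on the sets $E_{k-1}(u,w)$, which makes the third step possible, and the law on $E_k(u,v)$ extends those on $B_k(u)$ and $B_k(v)$. Every ball is connected to a ball around $o$ by a sequence of such inclusions. Hence all these laws are marginals of one measure $\mu^y$ on $\cX^\T$.

Let $X$ have the conditional law $\mu^Y$ given $Y$. The rules refer to no root and to no ordering of neighbours, so $X$ is fully invariant. The following facts are immediate from the construction.
\begin{itemize}
\item[(F1)] Every finite configuration has positive probability under $\mu^y$.
\item[(F2)] The marginal of $\mu^y$ on $B_k(u)$ depends only on which pairs $(w,j)$ with $B_j(w)\subset B_k(u)$ are active.
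\item[(F3)] For $\mu^y$ we have $J_1=\log q$ and $b_k=0$. Also, $a_k(u)=0$ unless $(u,k)$ is active.
\end{itemize}

Let $X^r$ be the field built in the same way from the first $r$ stages only; thus $X^0$ is i.i.d.\ uniform. Let $V^r$ be the field of the bits of these stages, of which there are at most $2K_r$ per vertex. Put $Z^r:=(X^r,V^r)$. By (F2),
\begin{equation}\label{eq:agree}
\text{given $Y$, the fields $X$ and $X^r$ have the same law on each ball of radius $K_{r+1}/2$.}
\end{equation}

\begin{proposition}\label{p:markov}
Let $r\ge1$ and $u\sim v$. The restrictions of $Z^r$ to the two sides of the edge $uv$ are conditionally independent given $Z^r$ on $B_{2T_r}(u)$. Consequently, their mutual information $c_r$ is at most $CK_rd^{2T_r}$.
\end{proposition}
\begin{proof}
Apply \eqref{eq:main} and (F3) to the conditional law of $X^r$ given $Y$, and sum over the spheres. The conditional probability of a configuration on $B_n$ equals
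$$
q^{-|B_n|}\prod_{k\ge1,\ |w|+k\le n}e^{a_k(w)} .
$$
Here $a_k(w)=0$ for $k>T_r$, and by (F2) the term $a_k(w)$ is a function of $Z^r$ on $B_k(w)$. The probability of a configuration of $V^r$ on $B_n$ is a constant times a product over edges.

So the law of $Z^r$ on $B_n$ is a product of factors, each depending on a ball of radius at most $T_r$. If such a ball meets both sides of $uv$, it contains $u$ and so lies in $B_{2T_r}(u)$. This proves the conditional independence within every large $B_n$, and hence on $\T$. The mutual information is then at most the entropy of $Z^r$ on $B_{2T_r}(u)$.
\end{proof}

\begin{proposition}\label{p:ergodic}
If the $K_r$ grow fast enough, then $X$ is ergodic.
\end{proposition}
\begin{proof}
Let $\gamma\in G$ be a translation by $4T_r+2$ along a line through $o$. Consider the restrictions of $\gamma^{-j}Z^r$ to $B_{2T_r}$, for $j\in\Z$. By Proposition~\ref{p:markov} they form a stationary finite-state Markov chain. They are read from disjoint balls, so by (F1) all transition probabilities are positive.

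Hence there is a power $\gamma_r$ of $\gamma$ such that, under the law of $X^r$,
$$
|\Prob(D\cap\gamma_rD)-\Prob(D)^2|\le1/r
$$
for all events $D$ that depend only on $B_{2T_r}$. Take $K_{r+1}$ so large that $B_{K_{r+1}/2}$ contains $B_{2T_r}$ and its image under $\gamma_r$. By \eqref{eq:agree}, the same inequality then holds for $X$.

Now let $D$ be a $G$-invariant event. Choose events $D_r$ depending only on $B_{2T_r}$ with $\mu(D\triangle D_r)\to0$. Then $\mu(D)=\lim_r\mu(D_r\cap\gamma_rD_r)=\mu(D)^2$.
\end{proof}

The next proposition is where the moving target is used.

\begin{proposition}\label{p:loss}
If the $K_r$ grow fast enough, then $h(X)\ge h(X^r)-C/K_{r+1}$ for all $r\ge0$.
\end{proposition}
\begin{proof}
Write $B:=B_n$, $V:=V^r$ and $j:=K_{r+1}/2$, and let $n>j$. We have
$$
H(X_B)\ge H(V_B)+H(X_B|Y)-H(V_B|X_B),
$$
and by (F2) equality holds with $X^r$ in place of $X$. By \eqref{eq:rate}, it suffices to bound each of the differences
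$$
\Delta_1:=H(X^r_B|Y)-H(X_B|Y),\qquad \Delta_2:=H(V_B|X_B)-H(V_B|X^r_B)
$$
by $C|B|/K_{r+1}$.

Consider $\Delta_1$. Fix $Y=y$. Let $D_k(e)$ be the mean of $g_k(e)$ for the conditional law of $X^r$, minus the same quantity for $\mu^y$. Both means lie in $[0,\log q]$, so $D_k\le\log q$. By \eqref{eq:agree}, $D_k=0$ for $k\le j$. No pair of radius $k\ge j$ is active at the first $r$ stages. So, for such $k$, Proposition~\ref{p:id} and (F3) give
$$
D_{k+1}(v,u)=PD_k(v,u)\quad\text{unless $(u,k)$ is active at a stage $s>r$.}
$$
Start from the first equality in \eqref{eq:main}, and iterate this relation along a walk down until the first such pair is met. Averaging over $y$ gives, for every $m\ge1$,
\begin{multline*}
H(X^r_{S_m}|X^r_{B_{m-1}},Y)-H(X_{S_m}|X_{B_{m-1}},Y)\\
\le|S_m|\log q\sum_{s>r}\Prob\big((\xi_i,m-i)\text{ is active at stage $s$ for some }i\ge0\big).
\end{multline*}
The event for stage $s$ says that
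$$
t^{(s)}(Y(\xi_i))=(m-K_s+l)-i
$$
for some $i$ and some $l\in\{0,\dots,2R\}$. The time series $Y(\xi_i)$ is stationary and reversible. So, for each $l$, Proposition~\ref{p:ts} bounds the probability by $5/K_s$. Summing over $l$, $s$ and $m\le n$ gives $\Delta_1\le C|B|/K_{r+1}$.

Consider $\Delta_2$, which is 0 if $r=0$. For $v\in S_{n-j}$, let $U(v)\subset B_j(v)$ consist of $v$ and its descendants in $B$. By subadditivity,
$$
H(V_B|X_B)\le\sum_vH(V_{U(v)}|X_{U(v)})+2K_r|B_{n-j}| .
$$
A single edge separates $U(v)$ from the rest of $B$. So the chain rule and Proposition~\ref{p:markov} give
$$
H(V_B|X^r_B)\ge\sum_vH\big(V_{U(v)}\big|X^r_{U(v)},Z^r_{B\setminus U(v)}\big)
\ge\sum_v\big(H(V_{U(v)}|X^r_{U(v)})-c_r\big).
$$
By \eqref{eq:agree}, $H(V_{U(v)}|X_{U(v)})=H(V_{U(v)}|X^r_{U(v)})$. Thus $\Delta_2\le(2K_r+c_r)d^{-j}|B|$, which is at most $|B|/K_{r+1}$ if $K_{r+1}$ is large enough.
\end{proof}

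\begin{proof}[Proof of Theorem~\ref{t:neg}]
Choose the $K_r$ as in Propositions~\ref{p:ergodic} and~\ref{p:loss}. The constant in Proposition~\ref{p:loss} does not depend on them. So we may begin with $K_1$ so large that $C/K_1\le\epsilon$ and $2/K_1\le\epsilon/2$. Then $X$ is fully invariant and ergodic, and (i) is the case $r=0$ of Proposition~\ref{p:loss}.

\smallskip
{\em Proof of (iii).} Let $4T_r\le k<4T_{r+1}$, and put $k':=\min(k,K_{r+1}/2)\ge4T_r$. By Propositions~\ref{p:cut} and~\ref{p:markov},
$$
h_{k'}(X^r)-h(X^r)\le CK_rd^{2T_r-k'}\le Ck'd^{-k'/2}\le C/k' .
$$
Monotonicity, \eqref{eq:agree} and Proposition~\ref{p:loss} now give
$$
h_k(X)\le h_{k'}(X)=h_{k'}(X^r)\le h(X)+C/k+C/K_{r+1}.
$$
Since $k<4T_{r+1}$, we have $\log k\le CK_{r+1}\log K_{r+1}$. Hence $1/K_{r+1}\le C\log\log k/\log k$.

\smallskip
{\em Proof of (ii).} We show that certain balls take their values in small sets, and then turn this into a code. For $n>2R$ let
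$$
\cW_n:=\{(u,k):\ |u|\le R,\ \ n-2R\le k\le n-|u|\}.
$$
Suppose $y$ makes all pairs in $\cW_n$ active. Let $\cA_n(y)$ be the set of configurations $x$ on $B_n$ with the following property: for each $(u,k)\in\cW_n$, the shapes of the sectors of $S_k(u)$ lie on the chain of the monotone coupling determined by $y$ and $x_{B_{k-1}(u)}$. For all other $y$, let $\cA_n(y)$ be empty.

To bound the size of $\cA_n(y)$, fix $m$ with $n-R<m\le n$, and fix $x_{B_{m-1}}$. For $1\le|v|\le R$, let $\nu(v)$ be the number of shapes that the part of $S_m$ below $v$ can then have. For $|v|=R$ use the trivial bound $\nu(v)\le q^{d^{m-R}}$.

If $|u|<R$ and $k=m-|u|$, then $(u,k)\in\cW_n$ and $B_{k-1}(u)\subset B_{m-1}$. So the vector of shapes below the children $w$ of $u$ lies on a chain that is already fixed. A chain in a product of totally ordered sets of sizes $\nu(w)$ has at most $\sum_w\nu(w)$ elements. For $u\ne o$ the vector determines the shape below $u$, so $\nu(u)\le\sum_w\nu(w)$.

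Thus the counts add up as we move towards the root, instead of multiplying. At the root there are at most $|S_R|\,q^{d^{m-R}}$ possible vectors of $d+1$ shapes. Each accounts for at most $N_{m-1}^{d+1}$ configurations on $S_m$. Multiplying over $m$, and allowing any configuration on $B_{n-R}$, we obtain
\begin{equation}\label{eq:count}
\log|\cA_n(y)|\le\big(\kappa+2d^{-R}\log q+o(1)\big)|B_n|\le\big(\kappa+\epsilon/2+o(1)\big)|B_n|,
\end{equation}
uniformly in $y$.

Next, let $\Omega_r$ be the event that $X_{B_n}\in\cA_n(Y)$ for $n=\tau_r(o)$. This $n$ is even and at least $K_r$. Except with probability $|B_R|K_r^{-2}$, the bits of stage $r$ are constant on $B_R$, and then all pairs in $\cW_n$ are active. Given such a $Y$, each of the at most $(2R+1)|B_R|$ chain conditions fails with probability at most $1/k\le2/K_r$. So $\Prob(\Omega_r)\to1$, and almost surely infinitely many $\Omega_r$ occur.

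It remains to pay for describing the hidden bits. The set $\cA_n(Y)$ depends only on $Y^{[n]}$, the restriction to $B_n$ of the stages with $K_r<2n$. These stages have at most $4n$ bits in total. For an edge $e$, let $\zeta_e\ge0$ be minus the logarithm of the probability of the pattern of flips, of all bits of all stages, observed across $e$. The $\zeta_e$ are i.i.d., with
$$
\E\zeta_e\le\sum_rK_r\cdot K_r^{-3}(1+3\log K_r)\le\sum_r1/K_r\le2/K_1\le\epsilon/2 .
$$
By the strong law of large numbers, almost surely
\begin{equation}\label{eq:hidden}
-\log\Prob(Y^{[n]})\le4n\log2+\sum_{e\subset B_n}\zeta_e\le\big(\epsilon/2+o(1)\big)|B_n| .
\end{equation}
Define a sub-probability $Q_n$ on $\cX^{B_n}$ by drawing $Y^{[n]}$ and then a uniform element of $\cA_n(Y)$, if this set is nonempty. By \eqref{eq:code} and the Borel--Cantelli lemma, almost surely $\iota(B_n)\le-\log Q_n(X_{B_n})+2\log n$ for all large $n$. On $\Omega_r$, with $n=\tau_r(o)$,
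$$
-\log Q_n(X_{B_n})\le-\log\Prob(Y^{[n]})+\log|\cA_n(Y)| .
$$
Together with \eqref{eq:count} and \eqref{eq:hidden}, this proves (ii).
\end{proof}

Theorems~\ref{t:pos} and~\ref{t:neg} together determine the critical exponent.

\begin{corollary}
The statement ``every ergodic field with $h_k-h=O((\log k)^{-a})$ has equipartition almost surely'' is true for $a>1$ and false for $a<1$.
\end{corollary}

The same field also answers the question for spheres.

\begin{corollary}\label{c:sph}
If $\log q>d\kappa_0/(d-1)$, then there is a fully invariant ergodic field for which $\iota(S_{2n})/|S_{2n}|$ does not converge almost surely. On the 3-regular tree, five letters suffice.
\end{corollary}
\begin{proof}
Take the field of Theorem~\ref{t:neg}, with $\epsilon$ so small that $\beta:=(\kappa+\epsilon)d/(d-1)<\log q-\epsilon$. We have $\iota(S_n)\le\iota(B_n)$ and $|B_n|/|S_n|\to d/(d-1)$. So an almost sure limit would be at most $\beta$. The variables $\iota(S_n)/|S_n|$ are uniformly integrable by \eqref{eq:code}, so their means along even $n$ would also tend to a limit of at most $\beta$. This contradicts (i), because $H(X_{S_n})\ge H(X_{S_n}|X_{B_{n-1}})=(h+o(1))|S_n|$ by \eqref{eq:rate}.
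\end{proof}

\section{Discussion}
The entropy rate of an ergodic field on a tree describes each large ball with high probability, but it need not describe all large balls of one realization. The gap is narrow: it can appear only when the $k$-order entropies converge about as slowly as $1/\log k$. Both conclusions come from following the information of a ball along a walk down.

For {\bf compression}, this means that the almost sure converse to the source coding theorem fails on trees. For the field of Theorem~\ref{t:neg}, the Shannon code for $X_{B_n}$ infinitely often uses at most $\kappa_0+2\epsilon$ nats per vertex. This bound does not depend on the alphabet, while the entropy rate is close to $\log q$. Almost sure lower bounds for codes on stationary graphs will therefore need either an assumption beyond ergodicity or a different choice of samples.

Two {\bf borderline cases} are not settled here. One is the rate $h_k-h=O(1/\log k)$, which falls between the two theorems. The other is Corollary~\ref{c:sph} for small alphabets.

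Finally, the proof of the criterion uses the {\bf symmetry} of the regular tree. The decomposition in Proposition~\ref{p:id} is only the chain rule, and it has a counterpart on any tree. It would be interesting to know whether condition (a) suffices for fields on Galton--Watson trees, or on stationary random trees in general, where the walk down no longer weighs all vertices of a sphere equally.

\end{document}
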